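# NON-GAUSSIAN NOISE AND ROOT-$n$ ESTIMATION OF VARIANCE-FUNCTION SOBOL' INDICES IN LOCATION–SCALE SIMULATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies joint metamodeling of a location–scale simulator from $n$ unreplicated runs at independent uniform inputs. The mean and variance functions are Hölder, the variance is bounded away from zero, and the noise has a fixed law with all moments. We replace squared residuals by a transform calibrated on the residuals themselves. For every non-Gaussian law, which need not be known, the variance function is then recovered up to scale at the ordinary regression rate, however small the Hölder exponent of the mean. Its Sobol' indices are root-$n$ estimable if it is smooth enough. Both statements fail for Gaussian noise. We also characterize, through polynomial Stein operators, the known noise laws under which the share of output variance due to noise is root-$n$ estimable in every dimension and at every positive smoothness.

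## 1 INTRODUCTION

A joint metamodel describes a stochastic simulator by two fitted functions, one for the mean and one for the variance. In global sensitivity analysis, the second function tells us how much output variance is due to noise and which inputs drive that noise (Iooss and Ribatet 2009; Marrel et al. 2012). Without replications, it is fitted to squared residuals. Their conditional expectation is the variance plus the squared error of the mean metamodel, so any unresolved part of the mean is counted as noise.

Zhang et al. (2023) extended the asymptotic theory of Janon et al. (2014) to joint metamodels. Their centered limit theorem requires the error variance of the mean metamodel to be $o(1/N)$, where $N$ is the Monte Carlo sample size. Minimax theory suggests that some such requirement on the mean is unavoidable. A rough mean slows the estimation of the variance function under fixed designs (Wang et al. 2008; Cai et al. 2009) and random designs (Shen et al. 2020). With $p$ inputs and a mean of smoothness $\alpha<p/4$, even the average variance is not root-$n$ estimable (Robins et al. 2009). Aronow and Lopatto (2026) treat a constant variance under an unknown rough design density. These lower bounds use Gaussian noise or allow the shape of the noise to vary with the input.

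In this paper, we show that for a location–scale simulator the obstruction depends on the noise law $F$. Let the mean and variance functions have Hölder exponents $\alpha,\beta>0$. Under Assumption 1 below, we prove two results.

First, the variance function can be estimated up to scale at rate $(\log n/n)^{\beta/(2\beta+p)}$ for every $\alpha>0$ **if and only if $F$ is not Gaussian** (Theorem 1). The estimator does not use $F$. For non-Gaussian $F$ and $4\beta\min(\alpha,\beta)>p^2$, the Sobol' indices of the variance function are root-$n$ estimable. Their estimators are asymptotically normal when $F$ has no atoms and the index is not 0 or 1.

Second, an algebraic invariant $k(F)\in\{2,3,\ldots,\infty\}$ governs the effect of dimension (Theorem 2). Suppose that $\alpha=\beta=s$ and $F$ is known. The share of output variance due to noise is root-$n$ estimable if $p<2(k(F)-1)s$, and it is not if $p>4k(F)s$. Thus **the root-$n$ rate holds in every dimension and at every smoothness if and only if $k(F)=\infty$**. The logistic, Gumbel and lognormal laws have this property. For such laws, even when unknown, the effect of $d$ inputs on the normalized variance function is estimable at rate $n^{-1/2}+n^{-4\beta/(4\beta+d)}$, which involves neither $p$ nor $\alpha$. This rate is minimax when $d<p$ and $F$ has finite Fisher information for scale.

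The closest idea comes from causal inference. Mackey et al. (2018) and Jin et al. (2025) showed that non-Gaussian treatment noise permits higher-order insensitivity to nuisance errors in partially linear models, the latter through estimated cumulants. Higher-order orthogonality for known likelihoods is developed by Waterman and Lindsay (1996) and Bonhomme et al. (2024). Ho and Nguyen (2016) linked differential equations satisfied by a density to slow estimation of finite mixtures. Our contributions are the two characterizations above and a calibration that works to arbitrary order in location and scale together, when $F$ permits it, without knowledge of $F$.

Section 2 defines the estimators. Section 3 proves the upper and lower bounds. Section 4 evaluates $k(F)$ in examples and discusses the scope of the results.

## 2 CALIBRATED JOINT METAMODEL-BASED ESTIMATION

Write $m$ and $v$ for the mean and variance functions, denoted $Y_m$ and $Y_d$ by Zhang et al. (2023).

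**Assumption 1** The training sample consists of independent copies of $(X,\mathcal Y)$, where $X$ is uniform on $[0,1]^p$ and
$$\mathcal Y=m(X)+v(X)^{1/2}\varepsilon .$$
The noise $\varepsilon$ is independent of $X$. Its law $F$ has mean zero, variance one and finite moments of all orders. The pair $(m,v)$ belongs to
$$\mathcal H=\{(m,v):\ \|m\|_{C^\alpha}\le M,\ \|v\|_{C^\beta}\le M,\ v\ge 1/M\}.$$

The exponents $\alpha,\beta>0$ are given, and $s:=\min(\alpha,\beta)$. The law $F$ is fixed. Stochastic orders are uniform over $\mathcal H$, and constants may depend on $F$.

Let $w=v/\int v$. For a nonempty set $u\subset[p]:=\{1,\ldots,p\}$ of size $d$, write $P_uf=\mathbb E(f(X)\mid X_u)$ and $w_u=P_uw$. Our targets are
$$S^X=1-\frac{\int v}{\operatorname{Var}(\mathcal Y)},\qquad C_u=\operatorname{Var}(w_u(X_u)),\qquad S_v^u=\frac{C_u}{C_{[p]}}.$$
Here $S^X$ is the index of Zhang et al. (2023) for the full set of inputs, and $1-S^X$ is the total index of the noise. The quantity $S_v^u$ is the Sobol' index of $X_u$ for the variance function. The numbers $C_u$ determine the ratios and ranking of these indices. In statements about $S_v^u$, we add the restriction $\operatorname{Var}(v(X))\ge1/M$ to $\mathcal H$.

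We split the sample into a fixed number of equal blocks. In the upper bounds, $n$ denotes the block size, which affects rates only through constants. Let $\widetilde m$ and $\widetilde v>0$ be any metamodels built from earlier blocks, and define the standardized residual
$$r=\frac{\mathcal Y-\widetilde m(X)}{\widetilde v(X)^{1/2}}.$$

**Assumption 2** For deterministic positive sequences $\eta_1,\eta_2\to0$,
$$\|\widetilde m-m\|_\infty=o_P(\eta_1),\qquad \|\widetilde v-c_nv\|_\infty=o_P(\eta_2).$$
The unknown scalar $c_n=1+o_P(1)$ may depend on the earlier blocks.

Metamodels satisfying this assumption are constructed in Section 3.4. Put $\eta=\max(\eta_1,\eta_2)$ and $B=\{(a,b):|a|\le\eta_1,\ |b-1|\le\eta_2\}$.

**The Calibrated Transform.** Fix an integer $K\ge2$ and a tolerance $\tau>0$. Let $\|\psi\|^2=\sum_{l=0}^{K+1}\int_{\mathbb R}(\psi^{(l)})^2$. Up to a constant, this Sobolev norm bounds $\psi,\ldots,\psi^{(K)}$ uniformly. From the residuals $r_1,\ldots,r_n$ of a new block, compute
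$$\widehat\psi=\arg\min_\psi\left\{\|\psi\|^2+\tau^{-2}\sup_{(a,b)\in B}\Big|\frac1n\sum_{i=1}^n\psi(a+br_i)-b^2\Big|^2\right\}.\tag{1}$$
The objective is continuous and strongly convex on the Sobolev space, so the minimizer exists and is unique. It seeks a transform whose average responds to rescaling like a variance and ignores shifts. On a further block, we replace the squared residuals by
$$Z_i=\widetilde v(X_i)\,\widehat\psi(r_i).\tag{2}$$

**The Sobol' Index Estimators.** Divide $[0,1]^d$ into $J$ equal cubes. Let $\Pi_J$ denote the orthogonal projection onto piecewise polynomials of degree at most $\lceil\beta\rceil$, and also its kernel. This projection is uniformly bounded in supremum norm. It approximates a $C^t$ function uniformly within $O(J^{-t/d})$ for $t\le\beta$, and $\iint\Pi_J^2=O(J)$.

We apply the usual $U$-statistic for quadratic functionals (Laurent 1996). With $J\asymp n^{2d/(4\beta+d)}$ and $\overline Z=n^{-1}\sum_iZ_i$, set
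$$\widehat C_u=\frac{\sum_{i\ne j}Z_iZ_j\,\Pi_J(X_{u,i},X_{u,j})}{n(n-1)\overline Z^{\,2}}-1,\qquad \widehat S_v^u=\frac{\widehat C_u}{\widehat C_{[p]}}.\tag{3}$$

## 3 ASYMPTOTIC ANALYSIS

We first determine which transforms exist when $F$ is known. We then show that (1) does as well up to a scalar factor, and finally prove the converse results.

### 3.1 Analysis of the Transform Using the True Noise Law

Call
$$\mathcal S\psi(y)=\sum_{l=1}^{k}\sum_{j=0}^{l}c_{jl}\,y^j\psi^{(l)}(y),\qquad c_{jl}\in\mathbb R,$$
a *Stein operator* for $F$, of order at most $k$, if $\mathbb E\,\mathcal S\psi(\varepsilon)=0$ for all $\psi\in C_c^\infty(\mathbb R)$. By truncation, this identity extends to smooth functions whose derivatives grow at most polynomially. In particular, the characteristic function $\varphi$ of $F$ satisfies
$$\sum_{j,l}c_{jl}\,\mathrm i^{\,l-j}\omega^l\varphi^{(j)}(\omega)=0.\tag{4}$$

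**Definition 1** The number $k(F)$ is the smallest order of a Stein operator for $F$ that maps $y^2$ to a polynomial of degree exactly two, that is, one with $c_{11}+c_{22}\ne0$. If there is none, $k(F)=\infty$.

A Stein operator of order one has $0=\mathbb E\,\mathcal S(y^2)(\varepsilon)=2c_{11}$. Hence $k(F)\ge2$. Define $T\psi(a,b)=\mathbb E\,\psi(a+b\varepsilon)$.

**Proposition 1** Let $K\ge2$. The following bounds hold near $(a,b)=(0,1)$.

(A) If $K\le k(F)$, there is $\psi_0\in C_c^\infty$ with
$$|T\psi_0(a,b)-b^2|\le C(|a|+|b-1|)^K.$$
If $F$ has no nonzero Stein operator, $b^4$ can be approximated in the same way.

(B) If $F$ is not Gaussian, there is $\psi_0\in C_c^\infty$ with
$$|T\psi_0(a,b)-b^2|\le C\big(|a|^K+|b-1|(|a|+|b-1|)\big).$$

*Proof.* For $0\le j\le l$,
$$\partial_a^{l-j}\partial_b^jT\psi(0,1)=\mathbb E\big(\varepsilon^j\psi^{(l)}(\varepsilon)\big).$$
As $\psi$ varies, any finite list of these derivatives ranges over a linear subspace. A prescribed vector belongs to this subspace exactly when it satisfies every linear relation $(c_{jl})$ that holds on the subspace. Taking $\psi=1$ shows that $c_{00}=0$, so each relation is a Stein operator.

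For (A), prescribe all derivatives of order less than $K$ to be those of $b^2$. A relation evaluated on this vector gives $2c_{11}+2c_{22}$, which vanishes because its order is less than $k(F)$. Taylor's theorem gives the bound. If there are no nonzero relations, any vector can be prescribed, including that of $b^4$.

For (B), prescribe only $\partial_a^l$ for $0\le l<K$, together with $\partial_b$. An obstruction is a relation among these derivatives with $c_{11}\ne0$. Equation (4) then gives $\varphi'=Q\varphi$ for a polynomial $Q$. By Marcinkiewicz's theorem, a characteristic function that is the exponential of a polynomial has an exponent of degree at most two (Lukacs 1970). Thus $F$ would be Gaussian.

The prescribed derivatives are therefore attained. The function $f=T\psi_0-b^2$ satisfies $f(a,1)=O(|a|^K)$ and $\partial_bf(a,b)=O(|a|+|b-1|)$, which proves (B). $\square$

In the two cases we take, respectively,
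$$\text{(A)}\quad \tau=\eta^K+\eta n^{-1/2},\qquad\qquad \text{(B)}\quad \tau=\eta^K+\eta n^{-1/2}+\eta\eta_2.\tag{5}$$

Write $\mathbb E'$ and $\operatorname{Var}'$ for moments conditional on all earlier blocks. Suppose that $F$ is known and Assumption 2 holds with $c_n=1$. Using $\psi_0$ in (2), Proposition 1 gives
$$\sup_x|\mathbb E'(Z\mid X=x)-v(x)|=O_P(\tau).\tag{6}$$

### 3.2 Analysis of the Calibrated Estimators

The law of the residuals may differ from $F$ by much more than $\tau$. The next result shows that, up to order $\tau$, this discrepancy only multiplies $v$ by a constant. The reason is that $b^2$ is multiplicative under composition of the maps $y\mapsto a+by$.

**Proposition 2** Suppose that Assumptions 1 and 2 hold, that case (A) or (B) applies, and that $\tau$ is given by (5). Then $\|\widehat\psi\|=O_P(1)$, and there is a scalar $c_n'=1+o_P(1)$ such that
$$\sup_x|\mathbb E'(Z\mid X=x)-c_n'v(x)|=O_P(\tau).\tag{7}$$
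If $F$ has no atoms and $\tau=o(\eta_2)$, then also $1/\inf_x\operatorname{Var}'(Z\mid X=x)=O_P(1)$.

*Proof.* Identify $g=(a,b)$ with the map $y\mapsto a+by$. Composition is $(a,b)(a',b')=(a+ba',bb')$, and $\chi(g):=b^2$ satisfies $\chi(gg')=\chi(g)\chi(g')$. Condition on the metamodels and put
$$\varepsilon'=c_n^{-1/2}\varepsilon,\qquad g_x=\left(\frac{m(x)-\widetilde m(x)}{\widetilde v(x)^{1/2}},\ \Big(\frac{c_nv(x)}{\widetilde v(x)}\Big)^{1/2}\right).$$
Then $r=g_X\varepsilon'$. The coordinates of $g_x-(0,1)$ are uniformly $o_P(\eta_1)$ and $o_P(\eta_2)$. With probability tending to one, every product of at most $K+1$ such maps therefore lies in $B$.

Define $T'\psi(g)=\mathbb E'\psi(g\varepsilon')$ and $Rf(g)=\int f(gg_x)\,dx$. We have
$$\mathbb E'\psi(gr)=RT'\psi(g),\qquad R\chi=\lambda\chi,\qquad \lambda=\int\chi(g_x)\,dx=1+o_P(1).\tag{8}$$

*Step 1: sampling error.* Let $G$ be the distribution function of $r$, and let $G_n$ be its empirical version on the calibration block. Set
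$$D_n=\int(1+|y|)\,|G_n(y)-G(y)|\,dy .$$
Since $\mathbb E'|G_n-G|\le n^{-1/2}(G(1-G))^{1/2}$ and $\mathbb E'r^6=O_P(1)$, we have $D_n=O_P(n^{-1/2})$.

Integration by parts shows that $e(\psi):=\int\psi\,d(G_n-G)$ is at most $C\|\psi\|D_n$ in absolute value. For $g\in B$, the derivative of $\psi\circ g-\psi$ is bounded by $C\eta\|\psi\|(1+|y|)$, and $|\chi(g)-1|\le C\eta$. A second integration by parts gives, simultaneously for all $\psi$ and all $g\in B$,
$$\frac1n\sum_i\psi(gr_i)=RT'\psi(g)+e(\psi)\chi(g)+O(\eta\|\psi\|D_n).\tag{9}$$

*Step 2: the value of the objective.* Let $\psi_1(y)=\psi_0(c_n^{1/2}y)$, so that $T'\psi_1(a,b)=T\psi_0(c_n^{1/2}a,b)$. Proposition 1 and (8) give $RT'\psi_1=\lambda\chi+O_P(\tau)$ on $B$. By (9), the objective in (1) is $O_P(1)$ at $\psi_1/(\lambda+e(\psi_1))$.

It follows that $\|\widehat\psi\|=O_P(1)$ and that its discrepancy in (1) is $O_P(\tau)$. Put $f=T'\widehat\psi$, with $\widehat\psi$ held fixed in the expectation. Applying (9) again yields
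$$Rf=(1-e(\widehat\psi))\chi+O_P(\tau)\quad\text{uniformly on }B.\tag{10}$$

*Step 3: inversion of $R$.* We use the identity
$$f=\sum_{j=0}^{K-1}(I-R)^jRf+(I-R)^Kf.\tag{11}$$
The last term at $g_x$ is the average over $x_1,\ldots,x_K$ of
$$\sum_{A\subset[K]}(-1)^{|A|}f\Big(g_x\prod_{j\in A}g_{x_j}\Big),$$
where products are taken in increasing order of $j$. This is a mixed difference of $(g_1,\ldots,g_K)\mapsto f(g_xg_1\cdots g_K)$, with one increment of size $O(\eta)$ in each argument. The derivatives of this map up to order $K$ are $O_P(1)$ near the identity, because $\|\widehat\psi\|=O_P(1)$ and $F$ has all moments. The last term of (11) is thus uniformly $O_P(\eta^K)$.

The other terms of (11), evaluated at $g_x$, use values of $Rf$ only on $B$. By (8) and (10),
$$f(g_x)=\lambda'\chi(g_x)+O_P(\tau),\qquad \lambda'=(1-e(\widehat\psi))\sum_{j=0}^{K-1}(1-\lambda)^j=1+o_P(1).$$
Now $\mathbb E'(Z\mid X=x)=\widetilde v(x)f(g_x)$ and $\widetilde v(x)\chi(g_x)=c_nv(x)$. This proves (7) with $c_n'=\lambda'c_n$.

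*Step 4: nondegeneracy.* Compare (10) at $(0,1)$ and $(0,1+\eta_2)$. The second derivatives of $Rf$ are $O_P(1)$ and $\tau=o(\eta_2)$, so
$$\mathbb E'\big(r\widehat\psi'(r)\big)=\partial_bRf(0,1)=2+o_P(1).$$
Let $q(y)=\widehat\psi(c_n^{-1/2}y)$. Then $\mathbb E'(\varepsilon q'(\varepsilon))=2+o_P(1)$ and, uniformly in $x$,
$$\operatorname{Var}'(Z\mid X=x)=v(x)^2\operatorname{Var}'(q(\varepsilon))+o_P(1).$$

It remains to bound $\operatorname{Var}(q(\varepsilon))$ away from zero over all $q$ with $\|q\|_{C^2}\le A$ and $\mathbb E(\varepsilon q'(\varepsilon))\ge1$, for each fixed $A$. If the infimum were zero, the Arzelà–Ascoli theorem would give a $C^1$ limit $q$ that is constant on the support of $F$ and still has $\mathbb E(\varepsilon q'(\varepsilon))\ge1$. The support of an atomless law has no isolated points. Hence $q'=0$ on it, a contradiction. $\square$

We next transfer (7) to the indices. For $\zeta_i=Z_i/\mathbb E'Z$, define
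$$W_{u,i}=2\zeta_i\big(w_u(X_{u,i})-1-C_u\big),\qquad V_{u,i}=\frac{W_{u,i}-S_v^uW_{[p],i}}{C_{[p]}}.$$
Let $\widehat\sigma_C$ and $\widehat\sigma_S$ be their sample standard deviations after replacing $\mathbb E'Z$ by $\overline Z$, $w$ by $\widetilde v/\int\widetilde v$, and the indices by (3).

**Proposition 3** Under the conditions for (7),
$$\widehat C_u-C_u=O_P\big(n^{-1/2}+n^{-4\beta/(4\beta+d)}+\tau\big).\tag{12}$$
Suppose also that $F$ has no atoms, that $\tau=o(\min(\eta_2,n^{-1/2}))$, and that $(m,v)$ is fixed. Then
$$\sqrt n\,(\widehat C_u-C_u)/\widehat\sigma_C\xrightarrow{d}\mathcal N(0,1)\quad\text{if }\beta>d/4\text{ and }C_u>0,\tag{13}$$
$$\sqrt n\,(\widehat S_v^u-S_v^u)/\widehat\sigma_S\xrightarrow{d}\mathcal N(0,1)\quad\text{if }\beta>p/4\text{ and }0<S_v^u<1.\tag{14}$$

*Proof.* The estimators are unchanged when $Z_i$ is replaced by $\zeta_i$. Conditionally on the earlier blocks, the pairs $(X_i,\zeta_i)$ are independent and identically distributed. Moreover, $|\zeta_i|$ has an $O_P(1)$ bound, and $\mathbb E'(\zeta\mid X)=w(X)+O_P(\tau)$ uniformly.

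For $\ell=\Pi_JP_u\mathbb E'(\zeta\mid X)$, the properties of the orthogonal projection give
$$\|\ell-w_u\|_\infty=o_P(1),\qquad \|\ell\|_2^2=1+C_u+O_P(\tau+J^{-2\beta/d}).$$
The $U$-statistic in (3) has conditional mean $\|\ell\|_2^2$. The linear term of its Hoeffding decomposition is the centered average of $2\zeta_i\ell(X_{u,i})$. Its degenerate term has conditional variance $O_P(J/n^2)$. Expanding the denominator and inserting the value of $J$, we obtain
$$\widehat C_u-C_u=\frac1n\sum_i(W_{u,i}-\mathbb E'W_{u,i})+O_P\big(\tau+n^{-4\beta/(4\beta+d)}\big)+o_P(n^{-1/2}).$$
This proves (12). Under the conditions of (13), the remainder is $o_P(n^{-1/2})$. Under those of (14), the delta method gives the same expansion for $\widehat S_v^u$ with $V_{u,i}$.

Both $W_{u,i}$ and $V_{u,i}$ equal $\zeta_i$ times a fixed function of $X_i$. The squared $L^2$ norms of these functions are $4C_u(1+C_u)$ and $4C_u(1-S_v^u)/C_{[p]}^2$. They are positive, so Proposition 2 bounds the conditional variances away from zero in probability. The conditional Berry–Esseen inequality gives normality.

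The substitutions defining $\widehat\sigma_C$ and $\widehat\sigma_S$ change the summands uniformly by $o_P(1)$. Chebyshev's inequality then shows that the estimated standard deviations are ratio-consistent. $\square$

### 3.3 Lower Bounds

We call $\epsilon_n$ a *lower bound* for a target $\theta$ if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{\mathcal H}\ \mathbb P(|\widehat\theta-\theta|\ge c\epsilon_n)>0 .$$
The estimator may use $F$. For the target $w$, the error is measured in supremum norm.

We use the two-prior method (Tsybakov 2009, Section 2.7). It suffices to find two priors whose mass on $\mathcal H$ tends to one and whose data laws have total variation distance bounded away from one, such that the target concentrates within $o_P(\epsilon_n)$ of two values at distance of order $\epsilon_n$.

Let $v_0(x)=\prod_j(1+x_j)$. In all lower bounds, $M$ is large enough, depending on $p$ and $\beta$, that $(0,v_0)$ satisfies the constraints strictly. Relabel the inputs so that $1\in u$. For $v=v_0(1+\delta x_1^2)$, direct integration gives
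$$1+C_u=(28/27)^d\,\Gamma(\delta),\qquad \Gamma(0)=1,\qquad \Gamma'(0)=2\left(\tfrac{31}{70}-\tfrac7{18}\right)>0,\tag{15}$$
where $\Gamma$ does not depend on $u$. Thus $C_u$, and $S_v^u$ when $d<p$, have nonzero derivatives at $\delta=0$.

Fix $\phi\in C_c^\infty(\mathbb R^p)$ with $\sum_{j\in\mathbb Z^p}\phi(x-j)^2=1$. With independent standard normal $\xi_j$, define
$$U(x)=\sum_j\xi_j\,\phi(x/h-j).$$
Each $U(x)$ is standard normal, and values at points more than $Ch$ apart are independent. Below, $1/h$ is at most polynomial in $n$. With probability tending to one, all relevant $|\xi_j|$ are therefore at most $\log n$, and the derivatives of $U$ of order $l$ are $O(h^{-l}\log n)$.

The first bound adapts the Gaussian confounding argument of Wang et al. (2008) and Shen et al. (2020).

**Proposition 4** If $F$ is Gaussian, then for every $\beta$ the sequence $n^{-4\alpha/(4\alpha+p)}(\log n)^{-4}$ is a lower bound for $w$, for $C_u$, and, when $d<p$, for $S_v^u$.

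*Proof.* Take $h=n^{-2/(4\alpha+p)}$ and $\delta=h^\alpha/(\log n)^2$. Compare $(0,v_0)$ with
$$m=\delta x_1v_0^{1/2}U,\qquad v=v_0(1-\delta^2x_1^2).$$
The latter pair lies in $\mathcal H$ with probability tending to one. The targets differ by order $\delta^2$, by (15) for the indices and directly for $w$.

Given the inputs, the two data vectors are centered Gaussian. Their covariances $\Sigma_0$ and $\Sigma_1$ have the same diagonal. The entries of $A=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I$ are bounded by $\delta^2$ and vanish unless $i\neq j$ and $|X_i-X_j|\le Ch$. Hence
$$\mathbb E\|A\|_{\rm F}^2\le C\delta^4n^2h^p\to0 .$$
The conditional Kullback–Leibler divergence is $\frac12(\operatorname{tr}A-\log\det(I+A))$, which is at most $\|A\|_{\rm F}^2$ when $\|A\|_{\rm F}\le1/2$. The total variation distance tends to zero. $\square$

For a general law, a Stein operator produces two different location–scale mixtures with exactly the same distribution.

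**Proposition 5** Let $k=k(F)<\infty$, $\bar s=\max(\alpha,\beta)$ and $p>4k\bar s$. For some $C>0$, the sequence $n^{-2k\bar s/p}(\log n)^{-C}$ is a lower bound for $S^X$ and for every $C_u$ with $d\le p/2$.

*Proof.* Choose a Stein operator as in Definition 1 and set
$$L=\sum_{j,l}c_{jl}\,b^l\partial_a^{l-j}\partial_b^j .$$
For $\psi\in C_c^\infty$ and every $g=(a,b)$ with $b>0$,
$$LT\psi(g)=\mathbb E\,\mathcal S(\psi\circ g)(\varepsilon)=0,\qquad L1=0,\qquad Lb^2=2(c_{11}+c_{22})b^2.\tag{16}$$

Write $(a,b)=(\delta t_1,1+\delta t_2)$ for $t\in[0,1]^2$. Let $L_\delta$ be $\delta^kL$ in these coordinates, and let $L_\delta^*$ be its formal adjoint. Its coefficients and their derivatives are bounded uniformly in $0<\delta\le1$. Choose a nonzero, nonnegative $\varrho\in C_c^\infty((0,1)^2)$, scaled so that $|L_\delta^*\varrho|\le1/2$ for all such $\delta$. By (16),
$$q_\kappa=1+\kappa L_\delta^*\varrho,\qquad 0\le\kappa\le1,$$
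is a probability density.

Let $t$ have density $q_\kappa$ and be independent of $\varepsilon$. Integration by parts in (16) shows that the law of $a+b\varepsilon$ does not depend on $\kappa$, whereas
$$\mathbb E\,b^2=b_0+\kappa\Delta,\qquad b_0=1+O(\delta),\qquad |\Delta|\asymp\delta^k.\tag{17}$$

Let $Q_\kappa$ be the successive conditional quantile map from the uniform law on the square to $q_\kappa$. The densities are bounded below and have bounded derivatives. By the inverse function theorem, each derivative of $Q_\kappa$, jointly in $\kappa$ and its argument, is bounded uniformly in $\delta$.

Let $U_1,U_2$ be independent copies of $U$, and let $\Phi$ be the standard normal distribution function. Define two priors, indexed by $\iota\in\{0,1\}$, through
$$t(x)=Q_{\iota x_1^2}\big(\Phi(U_1(x)),\Phi(U_2(x))\big),\qquad m=\delta v_0^{1/2}t_1,\qquad v=v_0(1+\delta t_2)^2.$$
Take $h=(n\log n)^{-2/p}$ and $\delta=(h/\log n)^{\bar s}/\log n$. With probability tending to one, the derivatives of $t(\cdot)$ of order $l$ are $O((\log n/h)^l)$. Interpolation gives $\|\delta t\|_{C^{\bar s}}=O(1/\log n)$, so both priors concentrate on $\mathcal H$.

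Since $n^2h^p\to0$, all inputs are more than $Ch$ apart with probability tending to one. Given such inputs, the outputs are independent under either prior, and their marginal laws do not depend on $\iota$. The total variation distance between the data laws therefore tends to zero.

The fields $m$ and $v$ are bounded and have dependence range $O(h)$. Integrals of $m$, $m^2$ and $v$ against bounded deterministic weights consequently have variance $O(h^p)=o(n^{-2})$. Also,
$$\mathbb E\|P_u(v-\mathbb Ev)\|_2^2=O(h^{p-d})=o(n^{-1})\quad\text{for }d\le p/2 .$$
Thus $\int v$ and $C_u$ are within $O_P(1/n)$ of their values at $\mathbb Ev=v_0(b_0+\iota\Delta x_1^2)$. The output variance is within $O_P(1/n)$ of a value common to both priors, since the marginal laws of $\mathcal Y$ agree.

By (15) and (17), the two values of each target differ by order $\delta^k$. This is at least $n^{-2k\bar s/p}(\log n)^{-C}$ and dominates the fluctuations. $\square$

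The last bound holds even when the mean is known. Call $F$ *regular* if it has an absolutely continuous density $f$ with $\int(1+yf'(y)/f(y))^2f(y)\,dy<\infty$.

**Proposition 6** If $F$ is regular and $d<p$, then $n^{-1/2}+n^{-4\beta/(4\beta+d)}$ is a lower bound for $C_u$ and $S_v^u$.

*Proof.* Set $m=0$. For the variance functions $v_0$ and $v_0(1+\delta x_1^2)$, the squared Hellinger distance per run is $O(\delta^2)$. Taking $\delta=cn^{-1/2}$ with small $c$ gives the first term, by (15).

For the second term, we may assume $\beta<d/4$ and $p\notin u$. Divide $[0,1]^d$ into equal cubes of side $h\asymp n^{-2/(4\beta+d)}$. Let $\varrho_l$ be a copy of a fixed smooth bump, of height one, supported inside cube $l$. With independent uniform phases $\Theta_l\in[0,2\pi]$, define
$$v=v_0(1+D),\qquad D(x)=ch^\beta\sum_l\varrho_l(x_u)\cos(\Theta_l+2\pi\iota x_p/h),\qquad \iota\in\{0,1\}.$$
For small $c$, both priors are supported on $\mathcal H$.

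By independence across cubes, $\int v$, $\int v^2$ and $\|P_uv\|_2^2$ have fluctuations $O_P(h^{\beta+d/2})=o_P(h^{2\beta})$. The first two have expectations that do not depend on $\iota$. The third has expectation $\|P_uv_0\|_2^2+\mathbb E\|P_u(v_0D)\|_2^2$. The last term is of order $h^{2\beta}$ for $\iota=0$. For $\iota=1$, integration over $x_p$ makes it $O(h^{2\beta+2})$. Both targets are thus separated by order $h^{2\beta}$.

Condition on the inputs and consider a cube containing $N$ of them. Let $f_{i,\theta}$ be the density of output $i$ at phase $\theta$. Its average $\bar f_i$ over $\theta$ does not depend on $\iota$. By the Cauchy–Schwarz inequality,
$$\frac{(f_{i,\theta}-\bar f_i)^2}{\bar f_i}\le2\pi\int_0^{2\pi}\frac{(\partial_\vartheta f_{i,\vartheta})^2}{f_{i,\vartheta}}\,d\vartheta .$$
Regularity therefore bounds
$$\gamma_i(\theta,\theta')=\int\frac{(f_{i,\theta}-\bar f_i)(f_{i,\theta'}-\bar f_i)}{\bar f_i}$$
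in absolute value by $\gamma=Cc^2h^{2\beta}$. Each $\gamma_i$ has mean zero over independent phases. The chi-square divergence of the mixture from $\prod_i\bar f_i$ is
$$\mathbb E\prod_i(1+\gamma_i)-1\le(1+\gamma)^N-1-N\gamma .$$

The squared Hellinger distance is at most this divergence and at most 2. Considering $N\gamma\le1$ and $N\gamma>1$ separately bounds it by $CN(N-1)\gamma^2$. Summing over cubes and averaging over inputs gives $Cn^2h^d\gamma^2\le Cc^4$. For small $c$, both data laws are close to the same reference law, which completes the proof. $\square$

### 3.4 The Two Characterizations

We first construct initial metamodels. For responses $A_i$, the projection estimator on $[0,1]^p$ is $n^{-1}\sum_i\Pi_J(x,X_i)A_i$. Suppose that $J\le n$ and that each conditional moment of the responses is uniformly bounded. Rosenthal's inequality bounds the $q$th moment of each coefficient error by $O(n^{-q/2})$. A union bound gives a uniform stochastic error $O_P(J^{1/q}\sqrt{J/n})$ for every $q\ge2$. For bounded responses and $J\log n\le n$, Bernstein's inequality improves this to $O_P(\sqrt{J\log n/n})$.

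Apply the estimator to $\mathcal Y$ and $\mathcal Y^2$, whose regression functions are $C^s$, with $J\asymp n^{p/(2s+p)}$. Let $\widetilde m$ be the first estimate. Let $\widetilde v$ be the second estimate minus $\widetilde m^2$, truncated below at $1/n$. Assumption 2 then holds with
$$c_n=1,\qquad \eta_1=\eta_2=n^{-\gamma},\qquad\text{for any }0<\gamma<\frac{s}{2s+p}.\tag{18}$$

**Theorem 1** Suppose that Assumption 1 holds, with $M$ as in Section 3.3, and put $\rho_n=(\log n/n)^{\beta/(2\beta+p)}$.

1. If $F$ is not Gaussian, there is an estimator that does not use $F$ and satisfies $\|\widehat w-w\|_\infty=O_P(\rho_n)$. If $F$ is known, the same rate is attained for $v$.
2. If $F$ is not Gaussian and $4\beta s>p^2$, then (3), computed without using $F$, estimates $C_u$ and $S_v^u$ with error $O_P(n^{-1/2})$. If $F$ also has no atoms, (13) and (14) hold at every fixed $(m,v)$ under their stated conditions.
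3. If $F$ is Gaussian, the rate $\rho_n$ for $w$ is unattainable when $4\alpha/(4\alpha+p)<\beta/(2\beta+p)$. If $\alpha<p/4$ and $d<p$, neither $C_u$ nor $S_v^u$ is uniformly root-$n$ estimable, whatever the value of $\beta$.

*Proof.* Start from (18), keep $\widetilde m$ and $\eta_1=n^{-\gamma}$, and choose $K\ge1/\gamma$. In round $j=0,1,\ldots$, use
$$\eta_2^{(j)}=\max\big(n^{-\gamma(1+j/2)},\ \rho_n\log n\big).$$
For large $n$, this is at most $n^{-\gamma}$, and case (B) of (5) gives $\tau\asymp n^{-\gamma}\eta_2^{(j)}$.

Compute (1) and (2) on two new blocks. Apply the projection estimator to the $Z_i$ with $J\asymp(n/\log n)^{p/(2\beta+p)}$, and truncate below at $1/n$. By Proposition 2, the new variance metamodel satisfies
$$\|\widetilde v-c_n'v\|_\infty=O_P\big(\rho_n+n^{-\gamma}\eta_2^{(j)}\big)=o_P\big(\eta_2^{(j+1)}\big).$$
Assumption 2 therefore holds in the next round. After a fixed number of rounds, $\eta_2^{(j)}=\rho_n\log n$ and the error is $O_P(\rho_n)$. Take $\widehat w=\widetilde v/\int\widetilde v$. If $F$ is known, use $\psi_0$ and (6) in each round, so that $c_n=1$ throughout. This proves part 1.

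One more calibration has $\tau\asymp n^{-\gamma}\rho_n\log n=o(\eta_2)$. The condition $4\beta s>p^2$ is equivalent to
$$\frac{s}{2s+p}+\frac{\beta}{2\beta+p}>\frac12 .$$
We can thus choose $\gamma$ so that $\tau=o(n^{-1/2})$. The condition also implies $\beta>p/2$, and Proposition 3 gives part 2. Part 3 follows from Proposition 4. $\square$

**Theorem 2** Suppose that Assumption 1 holds, with $M$ as in Section 3.3, and let $k=k(F)$.

1. If $p<2(k-1)\min(\alpha,\beta)$, then (3), computed without using $F$, satisfies
$$\widehat C_u-C_u=O_P\big(n^{-1/2}+n^{-4\beta/(4\beta+d)}\big).\tag{19}$$
This rate is minimax if $F$ is regular and $d<p$. If $F$ has no atoms, (13) and (14) hold at every fixed $(m,v)$ under their stated conditions. If $F$ is known, $S^X$ is uniformly root-$n$ estimable.
2. If $p>4k\max(\alpha,\beta)$, then neither $S^X$ nor any $C_u$ with $d\le p/2$ is uniformly root-$n$ estimable, even when $F$ is known.
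3. If $F$ is known and regular and has no nonzero Stein operator, the rate in (19) is the minimax rate for $S_v^u$, for all $\alpha,\beta>0$ and all $p>d$.

In particular, the following statements are equivalent:

- (a) $k(F)=\infty$.
- (b) With $F$ known, $S^X$ is uniformly root-$n$ estimable for all $p\ge1$ and $\alpha,\beta>0$.
- (c) Without knowledge of $F$, $C_{\{1\}}$ is uniformly root-$n$ estimable for all $p\ge2$, $\alpha>0$ and $\beta>1/4$.

*Proof.* Let $K$ be the least integer with $p<2(K-1)s$. It does not depend on $F$, and $2\le K\le k$ under the hypothesis of part 1. Choose
$$\frac1{2K}<\gamma<\frac{s}{2s+p}$$
in (18). Case (A) of (5) gives $\tau=o(n^{-1/2})$ and $\tau=o(\eta_2)$. Propositions 3 and 6 prove the claims about (3). When $F$ is known, (6) gives $\overline Z=\int v+O_P(n^{-1/2})$. Dividing by the sample variance of $\mathcal Y$ estimates $1-S^X$ at the same rate.

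Part 2 follows from Proposition 5, because $2k\bar s/p<1/2$.

For part 3, we have $k=\infty$. Let $\psi_4$ approximate $b^4$ as in Proposition 1(A). The sample average of $\widetilde v(X_i)^2\psi_4(r_i)$ estimates $\int v^2$ with error $O_P(n^{-1/2})$. Together with $\overline Z$, it gives a root-$n$ estimator of $C_{[p]}$. Dividing $\widehat C_u$ by this estimator attains the rate in (19), and Proposition 6 gives the matching lower bound.

Finally, (a) implies (b) and (c) by part 1. If $k<\infty$, part 2 with $\alpha=\beta=1$ and $p>4k$ contradicts both. $\square$

## 4 EXAMPLES AND DISCUSSION

**Laws with $k(F)=2$.** The standardized Gaussian, gamma and beta laws satisfy $\mathbb E(q(\varepsilon)\psi''(\varepsilon)-\varepsilon\psi'(\varepsilon))=0$, where $q$ is constant, linear and concave quadratic, respectively. Hence $c_{11}+c_{22}\le-1$ and $k(F)=2$. Gamma and beta noise thus remove the effect of a rough mean in the sense of Theorem 1, but remain subject to the lower bound in Theorem 2. The noise in the Ishigami experiment of Zhang et al. (2023) is an affine transform of a $\mathrm{Beta}(1/4,1)$ variable. That experiment itself lies outside Assumption 1, since its variance function has zeros.

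**Laws with $k(F)=\infty$.** The logistic and Gumbel characteristic functions extend meromorphically to the plane with infinitely many poles. A meromorphic solution of a nontrivial equation (4) can have poles only at zeros of its leading polynomial coefficient. These laws therefore have no nonzero Stein operator.

For the lognormal law, apply a putative Stein identity to $\psi(y)=y^N$. This gives a nontrivial linear recurrence, with coefficients polynomial in $N$, for the moments $\mu_N$. Such a recurrence forces $|\mu_N|\le e^{CN\log N}$ for large $N$, whereas the even lognormal moments grow at least as fast as $e^{cN^2}$. All three laws are regular, so Theorem 2 gives their exact minimax rates for $C_u$ and, with $F$ known, for $S_v^u$, whenever $d<p$.

Such laws are dense in total variation among those allowed by Assumption 1. Take any allowed law $F_0$ and mix it with the standardized logistic law, with weight $\lambda$ on the latter. For each order, choose test functions making the square matrix of values $\mathbb E(\varepsilon^j\psi^{(l)}(\varepsilon))$ nonsingular at $\lambda=1$. Its determinant is a nonzero polynomial in $\lambda$. The mixture thus has no nonzero Stein operator for all but countably many $\lambda$.

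**Scope.** The upper bounds rely on the location–scale structure. They are uniform over the mean and variance functions, but not over the noise law, and their constants may be large near the Gaussian law or for large $K$. We do not claim efficiency of the limiting variances or assess finite-sample performance. For finite $k(F)$ and $\alpha=\beta=s$, Theorem 2 locates the critical dimension only between $2(k(F)-1)s$ and $4k(F)s$.
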